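# A CHERNOFF–SAVAGE TYPE BOUND FOR THE COMPOSITE $T^2$ TEST

Claude

*Autonomous unpublished manuscript*

**Abstract:** The composite $T^2$ test cuts $p$ variables into $N=p/K$ blocks of size $K$ and adds up the blockwise Hotelling statistics. We ask whether the blocks can be chosen so that, whatever the covariance matrix, the test is no less efficient than the diagonal test. Grouping the most correlated variables can make the relative efficiency arbitrarily small, and every rule that ignores the data can lose a fixed fraction of it. We instead draw the blocks one after another from reweighted determinantal distributions, which keep correlated variables apart. As $K,N\to\infty$, the relative efficiency is then at least $\{1-o_p(1)\}/(1+\theta)$, uniformly over all positive definite covariance matrices and all shifts. Here $N\theta$ is the Rayleigh quotient of the correlation matrix at the standardized shift, so that $\theta\to0$ for shifts in a random direction and for shifts with $o(N)$ nonzero entries. When $K^2/p\to\infty$, no grouping rule has a better guarantee. For data with independent sub-Gaussian innovations and $K\log p=o(n)$, the blocks can be learned from a vanishing fraction of the sample. The resulting test has the correct asymptotic level under the trace condition used for the diagonal test, and for every positive definite covariance matrix if $K^2/p\to\infty$.

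*Key words and phrases:* Asymptotic relative efficiency, Composite $T^2$ test, Determinantal sampling, High-dimensional data, Large-$p$-small-$n$.

## 1. Introduction

Let $X_1,\dots,X_n$ be a random sample from a $p$-variate distribution with mean $\mu$ and unknown positive definite covariance matrix $\Sigma$. We wish to test

$$H_0:\mu=0\quad\text{versus}\quad H_1:\mu\ne0. \tag{1.1}$$

When $p\ge n$, Hotelling's statistic is undefined. The simplest remedies replace the sample covariance matrix by the identity (Bai and Saranadasa, 1996; Chen and Qin, 2010) or by its diagonal (Park and Ayyala, 2013). We call the last of these the PA test. The composite $T^2$ (CT) test of Feng, Zou, Wang and Zhu (2017) keeps some of the correlations. It repeatedly removes the $K$ most strongly correlated of the remaining variables, and adds the Hotelling statistics of the resulting blocks. For independent pairs with a common correlation, Feng et al. (2017) computed the asymptotic relative efficiency (ARE) of CT to PA for several shifts. In these cases it is at least $\sqrt2/2$ and can be arbitrarily large. They left the comparison for general $\Sigma$ open.

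Other ways of using correlations have been analysed under conditions on $\Sigma$ or on $p/n$. Lopes, Jacob and Wainwright (2011) give conditions under which a random projection test beats diagonal tests, and Thulin (2014) replaces the projections by random subsets of variables. Li et al. (2020) optimize a ridge-regularized test when $p/n$ converges. Hu, Tong and Genton (2024) select pairs under bounded eigenvalues and mixing, and Shin et al. (2026) find the power of a blockwise likelihood ratio test with a fixed block size. Wang (2026) quantifies the power lost in estimating leading principal directions. As far as we know, no published rule for partitioning the variables has an efficiency guarantee over all covariance matrices.

Chernoff and Savage (1958) showed that the normal scores test is never asymptotically less efficient than the $t$ test. We ask the analogous question here. Can the blocks be chosen so that CT is never less efficient than PA?

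The answer is yes, except for shifts aligned with eigenvalues of the correlation matrix of order $p/K$ or larger. For those shifts we give a bound which is the best possible when $K^2/p\to\infty$. The rule that achieves this makes each block as far from collinear as it can, in a randomized sense. It does not simply reproduce the diagonal test, since under a factor model its ARE tends to infinity. Neither the greedy rule nor a uniformly random partition has the same guarantee.

Choosing a subset with probability proportional to a principal minor is known as volume sampling or determinantal sampling (Deshpande et al., 2006; Kulesza and Taskar, 2012). The closest earlier results to our main lemma are the formulas of Mutný, Dereziński and Krause (2020) and Rodomanov and Kropotov (2020). They show that the inverse of one such submatrix of a known matrix is, on average, a regularized inverse of that matrix; see also Dereziński and Rebrova (2024). These formulas do not settle our problem. Our blocks must be disjoint and cover all variables, which forces a reweighting. They must also be drawn using a sample covariance matrix whose rank may be far below $p$, while their efficiency is governed by $\Sigma$. The reweighting device is borrowed from maximum entropy survey sampling (Chen, Dempster and Liu, 1994).

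Section 2 gives the grouping rule, the efficiency bound and the test. Section 3 treats two samples. Section 4 compares grouping rules through explicit examples. The proofs are in the Appendix.

## 2. One Sample Problem

### 2.1. A new grouping rule

Throughout, $p=NK$ with integers $K,N\ge2$. Let $D$ be the diagonal part of $\Sigma$ and $R=D^{-1/2}\Sigma D^{-1/2}$. We write $\|\cdot\|$ for the Euclidean and Frobenius norms, $\|\cdot\|_{op}$ for the operator norm and $\preceq$ for the Loewner order. For $A\subset\{1,\dots,p\}$, $\Sigma_A$ is the corresponding principal submatrix.

For a partition $\mathcal O=\{A_1,\dots,A_N\}$ into blocks of size $K$, let $\Sigma_{\mathcal O}$ be obtained from $\Sigma$ by setting all entries between different blocks to zero. Put $\Lambda=\Sigma^{1/2}\Sigma_{\mathcal O}^{-1}\Sigma^{1/2}$. Let $z_\alpha$ be the upper $\alpha$ quantile of the standard normal distribution function $\Phi$. The local powers found by Feng et al. (2017) and Park and Ayyala (2013) are $\Phi(-z_\alpha+d_{CT})$ and $\Phi(-z_\alpha+d_{PA})$, where

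$$d_{CT}=\frac{n\mu^T\Sigma_{\mathcal O}^{-1}\mu}{\sqrt2\,\|\Lambda\|},\qquad d_{PA}=\frac{n\mu^TD^{-1}\mu}{\sqrt2\,\|R\|}.$$

Following Feng et al. (2017), we compare the tests through

$$\mathrm{ARE}=\frac{d_{CT}}{d_{PA}}=\frac{\mu^T\Sigma_{\mathcal O}^{-1}\mu}{\mu^TD^{-1}\mu}\cdot\frac{\|R\|}{\|\Lambda\|}. \tag{2.1}$$

The first factor compares the signals, and the second compares the null standard deviations. We call their rule Algorithm 1. At each step it takes the $K$-subset $A$ of the remaining variables that maximizes $\sum_{a,b\in A}|R_{ab}|$.

Our rule takes as input a positive semidefinite matrix $S$ whose $K\times K$ principal submatrices are nonsingular.

**Algorithm 2**

- Step 1. Set $U_1=\{1,\dots,p\}$.
- Step 2. For $k=1,\dots,N-1$, consider the distributions
$$P(A)\propto\det(S_A)\prod_{a\in A}w_a,\qquad A\subset U_k,\ |A|=K. \tag{2.2}$$
Choose the weights $w_a>0$ so that every $a\in U_k$ has inclusion probability $1/(N-k+1)$. Draw $A_k$ from (2.2), and set $U_{k+1}=U_k\setminus A_k$.
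- Step 3. Set $A_N=U_N$.

**Remark 1.** The weights exist, and the resulting distribution is unique. To see this, consider
$$\psi(h)=\log\sum_A\det(S_A)\exp\Big(\sum_{a\in A}h_a\Big)$$
on the hyperplane $\sum_{a\in U_k}h_a=0$. For $h\ne0$ in this hyperplane, the sums $\sum_{a\in A}h_a$ average to zero and are not all equal. Hence $\psi$ is strictly convex there and tends to infinity. Its gradient is the vector of inclusion probabilities for $w_a=e^{h_a}$, and this vector is constant exactly at the minimizer. No enumeration of subsets is needed, since $\psi$, its gradient and an exact draw from (2.2) can all be obtained from an eigendecomposition (Kulesza and Taskar, 2012).

To construct a test, let $S$ be the sample covariance matrix of $n_0$ pilot observations, and let $\mathcal O$ be the output of Algorithm 2. Put $W=S_{\mathcal O}^{-1}$. With sums running over distinct indices among the other $n'=n-n_0$ observations, define

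$$T_n=\frac1{n'(n'-1)}\sum X_i^TWX_j,$$

$$\hat V=\frac{(n'-4)!}{2\,n'!}\sum(X_i-X_j)^TW(X_k-X_l)\,(X_i-X_l)^TW(X_k-X_j). \tag{2.3}$$

These are the statistic and variance estimator of Feng et al. (2017), with one pilot sample in place of their leave-out samples. We reject $H_0$ when $n'T_n>z_\alpha(2\hat V)^{1/2}$. We do not reject if some $S_A$ with $|A|=K$ is singular or if $\hat V\le0$.

### 2.2. Theoretical results

For $\mu\ne0$, put $\nu=D^{-1/2}\mu$ and

$$\theta=\frac1N\cdot\frac{\nu^TR\nu}{\nu^T\nu}.$$

Our main result is non-asymptotic. It requires the input to be accurate only on small submatrices:

$$(1-\epsilon)\Sigma_A\preceq S_A\preceq(1+\epsilon)\Sigma_A\quad\text{whenever }|A|=K. \tag{2.4}$$

**Theorem 1** *Let $\Sigma$ be any positive definite matrix, and let $S\succeq0$ satisfy (2.4) with $0\le\epsilon\le1/2$. Put $\delta=\epsilon+N^{-1/3}+\min(K^{-1/3},\|R\|/N)$. The partition drawn by Algorithm 2 satisfies*

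$$E\left(\frac{\|\Lambda\|}{\|R\|}-1\right)_+\le6\delta^{1/3}, \tag{2.5}$$

*and, for every $\mu\ne0$,*

$$E\left\{1-(1+\theta)\frac{\mu^T\Sigma_{\mathcal O}^{-1}\mu}{\mu^TD^{-1}\mu}\right\}_+\le9\left(\frac{1+\log N}{N}\right)^{1/2}. \tag{2.6}$$

*Consequently, $E\{1-(1+\theta)\mathrm{ARE}\}_+$ is at most the sum of the two right-hand sides. In particular, suppose that $\epsilon\to0$, $N\to\infty$, and either $K\to\infty$ or $\mathrm{tr}(R^2)=o(p^2)$. Then, along every sequence of shifts,*

$$\mathrm{ARE}\ge\frac{1-o_p(1)}{1+\theta}. \tag{2.7}$$

We have not optimized the constants or exponents, and (2.5) is informative only for very large $N$. To turn (2.7) into a statement about power, we use the following conditions as $n\to\infty$.

(C1) $X_i=\Gamma z_i+\mu$ with $\Gamma\Gamma^T=\Sigma$. The $z_i$ are independent and identically distributed. Their components are independent, with mean 0, variance 1 and uniformly bounded sub-Gaussian norms.

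(C2) $N\to\infty$, $K\log p=o(n_0)$ and $n_0=o(n)$.

(C3) Either $\mathrm{tr}(R^4)=o\{\mathrm{tr}^2(R^2)\}$ or $K^2/p\to\infty$.

Condition (C1) is stronger than the eighth moment condition of Feng et al. (2017), and yields (2.4). A pilot size satisfying (C2) exists whenever $K\log p=o(n)$, so $K$ may be fixed or may grow. The first alternative in (C3) is the usual trace condition for diagonal tests, and the second places no restriction on $\Sigma$. We assume no gap between correlations and nothing about $\Lambda$.

**Proposition 1** *Under (C1)–(C3), there is a sequence $\epsilon\to0$ for which (2.4) holds with probability tending to one. Moreover, $\|\Lambda\|_{op}/\|\Lambda\|\to0$ in probability.*

**Theorem 2** *Under (C1)–(C3), the size of the test tends to $\alpha$. For every sequence of shifts $\mu\ne0$, its power satisfies*

$$\beta(\mu)=E\,\Phi(-z_\alpha+d_{CT})+o(1)\ \ge\ \Phi\left(-z_\alpha+\frac{d_{PA}}{1+\theta}\right)-o(1).$$

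Thus the power is asymptotically at least $\Phi(-z_\alpha+d_{PA})$ whenever $\theta\to0$. This covers the following cases.

(1) If $\|R\|_{op}=o(N)$, then $\theta\to0$ for all shifts.

(2) If $\mu$ has $s$ nonzero entries, then $\theta\le s/N$ for every $R$. So $s=o(N)$ suffices.

(3) If the direction of $\nu$ is uniform on the sphere, then $E\theta=1/N$ for every $R$. So all but a vanishing fraction of directions are covered.

The factor $1/(1+\theta)$ cannot be improved in general, even by a rule that knows $\Sigma$ and $\mu$.

**Proposition 2** *Suppose that $N\to\infty$ and $K^2/p\to\infty$, and fix $\theta_0\ge0$. Let $\Sigma$ have unit diagonal and off-diagonal entries $\theta_0/K$, and let $\mu\ne0$ have equal entries. Then $\theta\to\theta_0$, both alternatives in (C3) hold, and every partition into blocks of size $K$ has $\mathrm{ARE}\le\{1+o(1)\}/(1+\theta_0)$.*

**Remark 2.** Algorithm 2 does not dominate Algorithm 1. If the variables form strongly correlated pairs and the shift contrasts the members of each pair, Algorithm 1 gains a great deal, and Algorithm 2 makes no attempt to find such pairs. The gain of Algorithm 1 comes with a loss for other shifts, and Section 4 shows that in general this loss has no bound.

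## 3. Two Sample Problem

Suppose that two independent samples follow (C1), with means $\mu_1,\mu_2$ and a common $\Gamma$. Compute $W$ from $n_0$ pilot observations of the first sample. Let $n_1$ and $n_2$ be the remaining sample sizes, with $n_1/n_2$ tending to a positive finite limit. In this section, put $n=n_1n_2/(n_1+n_2)$ and $\mu=\mu_1-\mu_2$. Define

$$T_{n_1,n_2}=\frac{\sum_{i\ne i'}\sum_{j\ne j'}(X_{1i}-X_{2j})^TW(X_{1i'}-X_{2j'})}{n_1(n_1-1)n_2(n_2-1)}.$$

We compute $\hat V$ by (2.3) from the $n_1$ remaining observations of the first sample, and reject $\mu_1=\mu_2$ when $nT_{n_1,n_2}>z_\alpha(2\hat V)^{1/2}$.

**Theorem 3** *With these meanings of $n$ and $\mu$, and under (C1)–(C3), the conclusions of Theorem 2 hold for the two sample test.*

## 4. Comparison of Grouping Rules

### 4.1. Grouping the most correlated variables

In the simulations of Feng et al. (2017), CT was more efficient than PA for shifts in a random direction. This does not extend to all covariance matrices.

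**Proposition 3** *Fix an even $K$ and $c>0$. There is a sequence of matrices $\Sigma=R$, with $p\to\infty$ and eigenvalues bounded away from zero and infinity, that has the following property. If Algorithm 1 is applied to $R$, with any fixed way of breaking ties, and the direction of $\mu$ is uniform on the sphere, then $P(\mathrm{ARE}\le c)\to1$.*

Here $\theta\to0$ for all shifts, so Algorithm 2 has $\mathrm{ARE}\ge1-o_p(1)$ on the same matrices. In the example, the small differences within correlated pairs share a factor. Inverting the blocks magnifies this factor and inflates the null variance.

### 4.2. Grouping without the data

Call a rule *blind* if the distribution of its partition depends only on $p$ and $K$. Fixed partitions and uniformly random partitions are blind.

**Proposition 4** *There is a sequence of sizes with $N\to\infty$ and $K^2/p\to\infty$ that has the following property. For every blind rule there are $\Sigma=R$ and $\mu$ such that $\|R\|_{op}=o(N)$, both alternatives in (C3) hold, and $P(\mathrm{ARE}\le0.9)\to1$.*

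So (2.7) cannot be achieved without information about $\Sigma$.

### 4.3. Factor models

**Proposition 5** *Let $R=R_1+R_2$, where $R_1\succeq0$ has rank at most $r$, $c_1I\preceq R_2\preceq c_2I$ and $\mathrm{tr}(R_1)\ge c_3p$, for positive constants $c_1,c_2,c_3$. If $N\to\infty$ and (2.4) holds with $\epsilon\le1/2$, then Algorithm 2 has*

$$\mathrm{ARE}\ge\frac{1-o_p(1)}{1+\theta}\cdot c_3\left(\frac{r^2}{K^2}+\frac{c_2r}{c_1p}\right)^{-1/2}.$$

*In particular, $\mathrm{ARE}\to\infty$ in probability if $r=o(K)$ and $\theta$ is bounded.*

Neither the factors nor their number has to be estimated.

## 5. Appendix

### 5.1. Preliminaries

Rescaling the variables does not change $\theta$, (2.1), (2.4) or the eigenvalues of $\Lambda$. By Remark 1 it does not change Algorithm 2 either, because it is absorbed by the weights. We therefore assume that $\Sigma=R$ and $\mu=\nu$. We write $\langle\cdot,\cdot\rangle$ for the trace inner product and $\|\cdot\|_*$ for the trace norm.

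Let $v_1,\dots,v_p$ be the columns of $R^{1/2}$. They are linearly independent unit vectors with Gram matrix $R$. Let $P_A$ be the orthogonal projection onto the span of $\{v_a:a\in A\}$. Put $P_A^\perp=I-P_A$ and $G_A=\sum_{a\in A}v_av_a^T$. Then

$$\Lambda=\sum_kP_{A_k},\qquad R=\sum_kG_{A_k},\qquad\|P_A-G_A\|^2=\sum_{a\ne b\in A}R_{ab}^2. \tag{5.1}$$

The last identity holds because $G_A$ has the eigenvalues of $R_A$ on the range of $P_A$. In particular, every partition satisfies

$$\|\Lambda\|_{op}\le N,\qquad\mathrm{tr}(\Lambda)=p,\qquad\|\Lambda\|^2\ge p. \tag{5.2}$$

We use three published facts. Let $A$ have a distribution of the form (2.2), with arbitrary positive weights.

(F1) For $a\ne b$, $P(a,b\in A)\le P(a\in A)P(b\in A)$.

(F2) Let $B$ have the distribution (2.2) with the same $S$ and weights, but with size $K-1$. Then $A$ and $B$ can be coupled so that $B\subset A$.

(F3) For every set function $f$ with values in a Euclidean space,
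$$E\|f(A)-Ef(A)\|^2\le E\sum_{a\in A}\|f(A)-f(A\setminus a)\|^2.$$

Facts (F1) and (F2) are from Borcea, Brändén and Liggett (2009, Proposition 3.5, Corollary 4.18 and Theorem 4.19). They show that determinantal measures and their restrictions to a fixed size are strongly Rayleigh, and that these restrictions increase stochastically with the size.

For (F3), delete a uniformly chosen element of $A$ to get $B^*$, and resample $A$ given $B^*$. Anari et al. (2019, Theorem 1.1) show that this chain has spectral gap at least $1/K$ for a class of distributions containing the strongly Rayleigh ones of size $K$. For real $f$, its Dirichlet form is $E\,\mathrm{var}\{f(A)\mid B^*\}\le E\{f(A)-f(B^*)\}^2$. This gives (F3) in each coordinate.

For vectors $y_a$, write $y(A)=\sum_{a\in A}y_a$. A special case of (F3) is

$$E\|y(A)-Ey(A)\|^2\le\sum_aP(a\in A)\|y_a\|^2. \tag{5.3}$$

### 5.2. A lemma for one block

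Consider one draw in Step 2, from a set $U$ and with common inclusion probability $t=K/|U|$. Put

$$M=EG_A=t\sum_{a\in U}v_av_a^T,\qquad g=\|M\|,\qquad Q=EP_A,\qquad H=Q-M.$$

**Lemma 1** *Under (2.4) with $\epsilon\le1/2$, we have $\|H\|\le g$, $\|H\|_*\le2g^2$ and*

$$\|Q\|^2\le g^2\{1+9\epsilon+40\min(K^{-1/3},g)\}.$$

*Proof.* By Jensen's inequality, (5.1) and (F1),
$$\|H\|^2\le E\|P_A-G_A\|^2\le t^2\sum_{a,b\in U}R_{ab}^2=g^2.$$
Applying (5.3) with $y_a=v_av_a^Tx$ gives $EG_A^2\preceq M^2+M$. Since $P_A\succeq2G_A-G_A^2$, it follows that $H+M^2\succeq0$. Also $\mathrm{tr}(H)=0$. Hence $\|H\|_*\le\mathrm{tr}(H+M^2)+\mathrm{tr}(M^2)=2g^2$.

Let $B$ be as in (F2), and put $Q'=EP_B$ and $\Delta=Q-Q'$. Then $\Delta\succeq0$ and $\mathrm{tr}(\Delta)=1$. Therefore $\|\Delta\|\le1$, and both $\|Q'\|$ and $\|\Delta\|$ are at most $\|Q\|\le2g$. We have

$$\|Q\|^2-g^2=2\langle H,Q\rangle-\|H\|^2\le2\langle H,Q'\rangle+2\langle H,\Delta\rangle. \tag{5.4}$$

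*The first term.* For $a\in U$, put $c_{aB}=\|P_B^\perp v_a\|^2$. If $a\notin B$, then $c_{aB}=\det R_{B\cup a}/\det R_B$. This ratio is the minimum of $x^TR_{B\cup a}x$ subject to $x_a=1$, and the same is true for $S$. So (2.4) gives
$$\det S_{B\cup a}/\det S_B=\omega_{aB}c_{aB},\qquad|\omega_{aB}-1|\le\epsilon.$$
If $a\in B$, then $c_{aB}=0$ and we set $\omega_{aB}=1$. By (2.2), the law of $A\setminus a$ given $a\in A$ has density

$$\omega_{aB}c_{aB}/E(\omega_{aB}c_{aB}) \tag{5.5}$$

with respect to the law of $B$.

The vectors $P_{A\setminus a}^\perp v_a/c_{a,A\setminus a}$, $a\in A$, form the basis of the range of $P_A$ that is dual to $\{v_a:a\in A\}$. Thus
$$P_A=\sum_{a\in A}\frac{v_av_a^TP_{A\setminus a}^\perp}{c_{a,A\setminus a}}.$$
Put $q_a=v_a^TQ'v_a=1-Ec_{aB}<1$ and $\zeta_a=Q'v_a-q_av_a$. Every $a$ has inclusion probability $t$, so (5.5) gives

$$\langle H,Q'\rangle=t\sum_{a\in U}\left\{\frac{E(\omega_{aB}v_a^TP_B^\perp Q'v_a)}{E(\omega_{aB}c_{aB})}-q_a\right\}=t\sum_{a\in U}\frac{E(\omega_{aB}v_a^TP_B^\perp\zeta_a)}{E(\omega_{aB}c_{aB})}. \tag{5.6}$$

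Since $\zeta_a\perp v_a$, we have $E(v_a^TP_B^\perp\zeta_a)=-v_a^TQ'\zeta_a=-\|\zeta_a\|^2$. For the same reason,
$$|v_a^TP_B^\perp\zeta_a|\le\|P_B^\perp v_a-c_{aB}v_a\|\,\|\zeta_a\|=\{c_{aB}(1-c_{aB})\}^{1/2}\|\zeta_a\|.$$
By Jensen's inequality, the last numerator in (5.6) is therefore at most
$$-\|\zeta_a\|^2+\epsilon\{q_a(1-q_a)\}^{1/2}\|\zeta_a\|\le\epsilon^2q_a(1-q_a)/4.$$
The denominator is at least $(1-q_a)/2$. Hence

$$\langle H,Q'\rangle\le\frac{\epsilon^2}2\,t\sum_{a\in U}q_a=\frac{\epsilon^2}2\langle M,Q'\rangle\le\epsilon^2g^2. \tag{5.7}$$

*The second term.* Let $a^*$ be uniform in $A$, and put $B^*=A\setminus a^*$. Then $a^*$ is uniform on $U$. Now let $a$ be uniform on $U$ and independent of $B$. By (5.5), the density of $(a^*,B^*)$ with respect to $(a,B)$ is at least $c_{aB}(1-\epsilon)/(1+\epsilon)\ge c_{aB}-2\epsilon$. Also
$$E(1-c_{aB})=\langle M,Q'\rangle/K\le2g^2/K.$$
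So the total variation distance between the laws of the two pairs is at most $2\epsilon+2g^2/K$.

Fix a unit vector $x$. If $a\notin B$, then $P_{B\cup a}-P_B=uu^T$, where $u=P_B^\perp v_a/\sqrt{c_{aB}}$. Moreover,
$$(u^Tx)^2\le(x^TP_B^\perp v_a)^2+1-c_{aB}\le2(v_a^Tx)^2+3(1-c_{aB}).$$
If $a\in B$, then $P_{B\cup a}=P_B$. Since $x^TP_Ax\in[0,1]$ and $E(v_a^Tx)^2\le g/K$, we obtain
$$x^TQx\le E(x^TP_{B\cup a}x)+2\epsilon+2g^2/K\le x^TQ'x+2\epsilon+(2g+8g^2)/K.$$
That is, $\|\Delta\|_{op}\le2\epsilon+(2g+8g^2)/K$.

If $g<K^{1/3}$, it follows that $\langle H,\Delta\rangle\le\|H\|_*\|\Delta\|_{op}\le g^2(4\epsilon+20K^{-1/3})$. If $g\ge K^{1/3}$, then $\langle H,\Delta\rangle\le\|H\|\,\|\Delta\|\le g\le K^{-1/3}g^2$. In both cases we also have $\langle H,\Delta\rangle\le\|H\|_*\|\Delta\|\le4g^3$. Hence
$$\langle H,\Delta\rangle\le g^2\{4\epsilon+20\min(K^{-1/3},g)\}.$$
Together with (5.4) and (5.7), this proves the lemma. □

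### 5.3. Proof of Theorem 1

*Proof.* Put $N_k=N-k+1$, and let $E_k$ and $\mathrm{var}_k$ be conditional on $A_1,\dots,A_{k-1}$. A variable in $U_k$ survives step $k$ with probability $1-1/N_k$. By (F1), two distinct variables both survive with probability at most $(1-1/N_k)^2$. Thus

$$P(a\in A_k)=1/N,\qquad P(a,b\in A_k)\le1/N^2\quad(a\ne b). \tag{5.8}$$

For fixed vectors $y_a$, put $\bar y_k=y(U_k)/N_k=E_ky(A_k)$. Then
$$\bar y_{k+1}-\bar y_k=\frac{\bar y_k-y(A_k)}{N_k-1},$$
so $\bar y_k$ is a martingale. By (5.3), (5.8) and $\sum_{i\ge N_k}i^{-2}\le2/N_k$,

$$E\|\bar y_k-\bar y_1\|^2\le\frac2{NN_k}\sum_{a=1}^p\|y_a\|^2. \tag{5.9}$$

*Proof of (2.5).* Put $M_k=E_kG_{A_k}$, $Q_k=E_kP_{A_k}$ and $H_k=Q_k-M_k$. Then $M_1=R/N$, and we write $\gamma=\|M_1\|$. By (5.1),

$$\Lambda=\sum_k(M_1+H_k)+\sum_k(P_{A_k}-G_{A_k}-H_k). \tag{5.10}$$

By (5.1) and (5.8), $E\|P_{A_k}-G_{A_k}\|^2\le\gamma^2$. The terms of the second sum are martingale differences, so that sum has expected norm at most $\sqrt N\gamma$. We also get

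$$E(\|M_1+H_k\|-\gamma)_+\le E\|H_k\|\le\gamma. \tag{5.11}$$

We next improve (5.11) for $k<N$. Put $\rho=N/N_k$ and $F=M_k-M_1$. Since $0\preceq M_k\preceq\rho M_1$, we have $\|M_k\|\le\rho\gamma$ and $-M_1\preceq F\preceq\rho M_1$. Expanding the squares gives

$$\|M_1+H_k\|^2-\gamma^2=\|Q_k\|^2-\|M_k\|^2-2\langle H_k,F\rangle. \tag{5.12}$$

Let $\eta=N^{-1/3}$. Let $\Pi$ be the nonrandom projection onto the eigenvectors of $M_1$ with eigenvalues above $\eta$, and put $\Pi^\perp=I-\Pi$. Then $\|\Pi^\perp F\Pi^\perp\|_{op}\le\rho\eta$. Apply (5.9) with $y_a=\Pi v_av_a^T$, for which $\sum_a\|y_a\|^2=N\,\mathrm{tr}(\Pi M_1)\le N\gamma^2/\eta$. This gives
$$E\|\Pi F\|^2\le\frac{2\gamma^2}{N_k\eta}=2\rho\eta^2\gamma^2.$$
Now $F=\Pi^\perp F\Pi^\perp+\Pi F+\Pi^\perp F\Pi$. The first two bounds of Lemma 1 therefore yield
$$E|\langle H_k,F\rangle|\le E\{\rho\eta\|H_k\|_*+2\|H_k\|\,\|\Pi F\|\}\le5\rho^3\eta\gamma^2.$$
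By (5.12) and the third bound of Lemma 1,
$$E(\|M_1+H_k\|^2-\gamma^2)_+\le\rho^3\gamma^2\{9\epsilon+40\min(K^{-1/3},\gamma)+10\eta\}\le40\rho^3\delta\gamma^2.$$

We have $(x-\gamma)_+\le(x^2-\gamma^2)_+/(2\gamma)$ for $x\ge0$. Combining the last display with (5.11) gives
$$E(\|M_1+H_k\|-\gamma)_+\le\gamma\min\{1,20\delta(N/N_k)^3\}.$$
This also holds for $k=N$, where the minimum equals 1. Since $\|R\|=N\gamma$, (5.10) gives
$$E\left(\frac{\|\Lambda\|}{\|R\|}-1\right)_+\le N^{-1/2}+\int_0^\infty\min(1,20\delta s^{-3})\,ds=N^{-1/2}+\tfrac32(20\delta)^{1/3}\le6\delta^{1/3}.$$

*Proof of (2.6).* We may assume that $\|\nu\|=1$. Take $y_a=\nu_av_a$, so that $N\|\bar y_1\|^2=\theta$. Put
$$Y(A)=\|y(A)\|^2-\sum_{a\in A}\nu_a^2,\qquad s_k=\frac1{N_k}\sum_{a\in U_k}\nu_a^2,\qquad\ell=\frac1N\sum_k\frac1{N_k}\le\frac{1+\log N}N.$$
Then $\nu^TR_{\mathcal O}\nu=1+\sum_kY(A_k)$. Also $s_k\le1/N_k$ and $Es_k=1/N$.

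By (5.3), $E_kY(A_k)\le\|\bar y_k\|^2$. Put $\xi=\sum_k\|\bar y_k-\bar y_1\|^2$, so that $E\xi\le2\ell$ by (5.9). The triangle inequality gives

$$\sum_kE_kY(A_k)\le(\sqrt\theta+\sqrt\xi)^2. \tag{5.13}$$

To bound $\mathrm{var}_kY(A_k)$ for $k<N$, condition further on $a\in A_k$. Then $A_k\setminus a$ has a distribution of the form (2.2), with size $K-1$ and a Schur complement of $S$ in place of $S$. By (F1), its inclusion probabilities are $1/N_k-r_b$, $b\in U_k$, where $0\le r_b\le1/N_k$. Counting elements shows that $\sum_br_b=1$.

The conditional mean of $y(A_k\setminus a)$ is thus $\bar y_k-\sum_br_by_b$, and $\|\sum_br_by_b\|^2\le\sum_br_b\nu_b^2\le s_k$. Its conditional variance is at most $s_k$, by (5.3). So
$$E_k\{\|y(A_k\setminus a)\|^2\mid a\in A_k\}\le2\|\bar y_k\|^2+3s_k.$$
Since $Y(A)-Y(A\setminus a)=2\nu_av_a^Ty(A\setminus a)$, (F3) gives
$$\mathrm{var}_kY(A_k)\le4s_k(2\|\bar y_k\|^2+3s_k).$$
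For $k=N$ the conditional variance is zero. By (5.9), $E\|\bar y_k\|^2\le(\theta+2)/N$. Therefore
$$E\Big[\sum_k\{Y(A_k)-E_kY(A_k)\}\Big]^2\le\sum_k\frac{4(2\theta+7)}{NN_k}\le28(1+\theta)\ell.$$
Together with (5.13), this gives
$$E(\nu^TR_{\mathcal O}\nu-1-\theta)_+\le\{28(1+\theta)\ell\}^{1/2}+2(2\theta\ell)^{1/2}+2\ell\le9(1+\theta)\sqrt\ell.$$
The Cauchy–Schwarz inequality gives $\nu^TR_{\mathcal O}^{-1}\nu\ge1/(\nu^TR_{\mathcal O}\nu)$. Since $(1-1/x)_+\le(x-1)_+$ for $x>0$, (2.6) follows.

*Conclusion.* Let $Z_1$ and $Z_2$ be the positive parts in (2.5) and (2.6). Then
$$(1+\theta)\mathrm{ARE}\ge\frac{1-Z_2}{1+Z_1}\ge1-Z_1-Z_2.$$
Finally, $\min(K^{-1/3},\|R\|/N)\le(K^{-1/3})^{3/4}(\|R\|/N)^{1/4}=(\|R\|/p)^{1/4}$. So $\delta\to0$ under the conditions stated for (2.7). □

### 5.4. Proof of Proposition 1

*Proof.* For $|A|=K$, the vectors $\Sigma_A^{-1/2}(X_{iA}-\mu_A)$ are isotropic and have uniformly bounded sub-Gaussian norms. Let $s>0$ satisfy $\sqrt K+s\le\sqrt{n_0}$. With probability at least $1-2e^{-s^2}$, their second moment matrix over the pilot sample is within $C(\sqrt K+s)/\sqrt{n_0}$ of the identity in operator norm (Vershynin, 2018, Theorem 4.6.1). The same bound holds for the norm of their mean, by the sub-Gaussian tail inequality on a $1/2$-net of the sphere.

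Take $s^2=2K\log p$ and use a union bound over at most $p^K$ subsets. Then (2.4) holds with $\epsilon=C'(K\log p/n_0)^{1/2}\to0$, with probability tending to one. We condition on a pilot sample for which it holds.

If $K^2/p\to\infty$, then (5.2) gives $\|\Lambda\|_{op}/\|\Lambda\|\le\sqrt p/K\to0$. In this case $K\to\infty$, so $\delta\to0$.

Under the other alternative in (C3), the eigenvalues $\lambda_1\ge\dots\ge\lambda_p$ of $R$ satisfy $\lambda_1=o(\|R\|)$. Since $\|R\|^2\le\lambda_1p$, we have $\|R\|=o(p)$, and again $\delta\to0$. Apply (2.6) to each vector $u_j$ of an orthonormal eigenbasis of $R$, for which $\theta\le\lambda_1/N$. Averaging with weights $\lambda_j^2$ gives

$$\langle\Lambda,R\rangle=\sum_j\lambda_j^2\,u_j^TR_{\mathcal O}^{-1}u_j\ge\frac{1-o_p(1)}{1+\lambda_1/N}\|R\|^2. \tag{5.14}$$

By passing to subsequences, it suffices to consider two cases. If $\|R\|/N\to\infty$, then (5.2), (5.14) and the Cauchy–Schwarz inequality give
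$$\frac{\|\Lambda\|_{op}}{\|\Lambda\|}\le\{1+o_p(1)\}\frac{N+\lambda_1}{\|R\|}=o_p(1).$$
If $\|R\|/N$ is bounded, then $\lambda_1/N\to0$. In this case (2.5) and (5.14) give $\|\Lambda-R\|=o_p(\|R\|)$, and the claim follows from $\lambda_1=o(\|R\|)$. □

### 5.5. Proof of Theorems 2 and 3

*Proof.* Condition on the pilot sample and on $\mathcal O$, and put $L=\Gamma^TW\Gamma$. Under (2.4),
$$(1+\epsilon)^{-1}\Sigma_{\mathcal O}^{-1}\preceq W\preceq(1-\epsilon)^{-1}\Sigma_{\mathcal O}^{-1}.$$
So Proposition 1 gives $\|L\|_{op}/\|L\|=o_p(1)$. With $\sigma=\sqrt2\|L\|/n'$, it also gives $d:=\mu^TW\mu/\sigma=\{1+o_p(1)\}d_{CT}$. Write

$$T_n=\frac1{n'(n'-1)}\sum_{i\ne j}z_i^TLz_j+\frac2{n'}\sum_i\mu^TW\Gamma z_i+\mu^TW\mu. \tag{5.15}$$

The first term is a degenerate U-statistic with kernel $h(x,y)=x^TLy$. By Hall (1984, Theorem 1), such a statistic is asymptotically normal if
$$\frac{E\tilde h^2+Eh^4/n'}{(Eh^2)^2}\to0,\qquad\tilde h(x,y)=E\{h(z_1,x)h(z_1,y)\}.$$
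Here $Eh^2=\|L\|^2$ and $E\tilde h^2=\mathrm{tr}(L^4)\le\|L\|_{op}^2\|L\|^2$. By (C1), $Eh^4\le CE\|Lz_1\|^4\le C'\|L\|^4$. So the first term divided by $\sigma$ converges in law to $N(0,1)$.

The second term of (5.15) has mean zero and variance
$$\frac4{n'}\mu^TW\Sigma W\mu\le\frac4{n'}\|L\|_{op}\,\mu^TW\mu=o_p(1)\,d\sigma^2.$$
The estimator $\hat V$ is a U-statistic of order four with mean $\|L\|^2$, and its kernel has second moment $O(\|L\|^4)$. Its variance is thus $O(\|L\|^4/n')$, and $\hat V/\|L\|^2\to1$ in probability.

Consider separately the subsequences on which $d$ converges and those on which $d\to\infty$. In both cases the conditional rejection probability is $\Phi(-z_\alpha+d)+o_p(1)$. Also
$$\sup_{x\ge0}|\Phi(-z_\alpha+cx)-\Phi(-z_\alpha+x)|\to0\quad\text{as }c\to1.$$
Taking expectations proves the statement about size and the formula for $\beta(\mu)$. The lower bound follows from (2.7), whose conditions were checked in Section 5.4.

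For Theorem 3, put $\sigma=\sqrt2\|L\|/n$ and decompose $T_{n_1,n_2}$ as in (5.15). Its degenerate part is the null statistic of Chen and Qin (2010) for the vectors $W^{1/2}\Gamma z_{ij}$, and has variance $\{1+o(1)\}\sigma^2$. By their Theorem 1, it is asymptotically normal when $\mathrm{tr}(L^4)=o(\|L\|^4)$. The linear part has variance $4\mu^TW\Sigma W\mu/n$. The rest of the argument is unchanged. □

### 5.6. Proof of Proposition 2

*Proof.* The shift is an eigenvector of $R$ for its largest eigenvalue $1+(p-1)\theta_0/K$. So $\theta\to\theta_0$. Since $N^2=o(p)$, this eigenvalue is $o(\sqrt p)$, which gives the trace condition. Also $\|R\|^2\le p+\theta_0^2N^2=p\{1+o(1)\}$.

For every partition, the first factor in (2.1) equals $1/\{1+(K-1)\theta_0/K\}$. The second is at most $1+o(1)$, by (5.2). □

### 5.7. Proof of Proposition 3

*Proof.* Let $1/\tau\ge4$ be an integer, and put $m=K\tau^{-3}$ and $p_0=2m/\tau$. With $\mathbf 1$ the vector of $m$ ones, define
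$$R_0=(1-\tau)I_m\otimes\begin{pmatrix}1&1\\1&1\end{pmatrix}+\frac\tau2(I_m+\mathbf 1\mathbf 1^T)\otimes\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.$$
This is the correlation matrix of $m$ pairs, with correlation $1-2\tau$ within a pair and $\pm\tau/2$ between pairs. Its eigenvalues are $2(1-\tau)$, $\tau$ and the simple eigenvalue $\tau(m+1)$. Let $R$ be block diagonal, consisting of $p/p_0\to\infty$ copies of $\mathrm{diag}(R_0,I_{p_0-2m})$.

The criterion of Algorithm 1 at a $K$-set $A$ equals $K+(\tau/2)x_A+(1-5\tau/2)x_A'$. Here $x_A$ counts the ordered couples of distinct elements of $A$ in the same copy of $R_0$, and $x_A'$ counts those in the same pair. Both counts are maximal exactly when $A$ consists of $K/2$ whole pairs from one copy. Since $K/2$ divides $m$, Algorithm 1 chooses such sets until all pairs are used. It then groups the remaining uncorrelated variables.

We now compute the traces for one copy of size $p_0$. We have
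$$\mathrm{tr}(R^2)\le4p_0+\tau^2(m+1)^2\le5\tau^2(m+1)^2,\qquad\mathrm{tr}(R_{\mathcal O}^{-1})\le2m/\tau+p_0=2p_0.$$
The vector $x=\mathbf 1\otimes(1,-1)^T$, padded with zeros, gives
$$\|\Lambda\|_{op}\ge\frac{x^TRx}{x^TR_{\mathcal O}x}=\frac{m+1}{K/2+1}\ge\frac{m+1}K.$$
Summing over the copies shows that $\|R\|/\|\Lambda\|\le\sqrt5K\tau$.

We may take $\mu\sim N(0,I_p)$. Since $\|R_{\mathcal O}^{-1}\|_{op}\le1/\tau$, Chebyshev's inequality shows that the first factor in (2.1) is at most $2+o_p(1)$. It remains to choose $\tau<c/(5K)$. □

### 5.8. Proof of Proposition 4

*Proof.* Let $m\to\infty$ through even integers, and put $N=m^2$, $K=m^3$ and $h=m^2/4$. Divide the $p=m^5$ variables into $m^4$ clusters of size $m$, and let $j(a)$ be the cluster of $a$.

Take mutually orthogonal spaces $\mathcal E,\mathcal F,\mathcal G$ of dimensions $m^4,h,p$. Let $\{e_j\}$ and $\{g_a\}$ be orthonormal bases of $\mathcal E$ and $\mathcal G$. Draw $f_1,\dots,f_p$ independently from the standard normal distribution on $\mathcal F$, and fix them. Let $R$ be the Gram matrix of the unit vectors
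$$v_a\propto e_{j(a)}+\eta f_a+\xi g_a,\qquad0<\xi\le\eta.$$
It is positive definite. These vectors are an isometric image of the columns of $R^{1/2}$, so we may identify $\Lambda$ with $\sum_kP_{A_k}$ computed from them.

Choose $\eta$ so small that, for all $\xi\le\eta$, we have $(v_a^Te_{j(a)})^2\ge1-1/m$ and $R$ is within Frobenius distance 1 of the block diagonal matrix with blocks of ones. Then $\|R\|_{op}\le m+1$ and $\|R\|^2=m^6\{1+o(1)\}$. This gives the stated conditions on $R$.

For a $K$-set $A$, let $J(A)$ be the number of clusters that it meets. Call $A$ *good* if $h\le K-J(A)\le m^2$. Choose one representative from each cluster met by $A$. Subtracting its $f$-vector from those of the other members of $A$ in that cluster gives $K-J(A)$ differences with a joint density. If $A$ is good, these differences almost surely span $\mathcal F$.

At $\xi=0$, the span of a good set therefore contains $\mathcal F$, and hence also $e_j$ for each cluster that it meets. There are finitely many sets. So we can choose $\xi>0$ such that $\|P_Ax\|^2\ge1-1/m$ for every good $A$ and every unit vector $x$ in this span.

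Now let the partition be uniformly random. By the Bonferroni inequalities, a given block meets a given cluster with probability
$$\frac mN-\binom m2\frac{K(K-1)}{p(p-1)}+O(m^{-3})=\frac1m-\frac{1+o(1)}{2m^2}.$$
So $E\{K-J(A_k)\}=m^2\{1+o(1)\}/2$. The events that a block misses two different clusters are negatively correlated, so $\mathrm{var}\,J(A_k)\le K=o(m^4)$. Hence the fraction of good blocks tends to one in probability.

The traces of $\Lambda$ over $\mathcal F$ and over $\mathcal E$ are thus at least $\{1-o_p(1)\}hN$ and $\{1-o_p(1)\}p$. By the Cauchy–Schwarz inequality,
$$\|\Lambda\|^2\ge\{1-o_p(1)\}\left(hN^2+\frac{p^2}{m^4}\right)=\left\{\frac54-o_p(1)\right\}m^6.$$

Take $\mu_a=v_a^Te_1$. Then $\|\mu\|^2\ge m-1$. At most $m$ blocks meet the first cluster, and the others are orthogonal to $e_1$. So $\mu^TR_{\mathcal O}^{-1}\mu=\sum_k\|P_{A_k}e_1\|^2\le m$. It follows that $\mathrm{ARE}\le(4/5)^{1/2}+o_p(1)$, and $(4/5)^{1/2}<0.9$.

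For an arbitrary blind rule, relabel the variables by a uniformly random permutation. Relative to the original labels, its partition is then uniform. By Fubini's theorem, some fixed relabelling makes $P(\mathrm{ARE}\le0.9)$ at least as large as for the uniform partition. □

### 5.9. Proof of Proposition 5

*Proof.* For every partition, $R_{\mathcal O}\succeq c_1I$. The matrix $\Lambda$ has the same eigenvalues as $R_{\mathcal O}^{-1/2}(R_1+R_2)R_{\mathcal O}^{-1/2}$, so at most $r$ of them exceed $c_2/c_1$. By (5.2), $\|\Lambda\|^2\le rN^2+pc_2/c_1$. On the other hand, $\|R\|^2\ge\|R_1\|^2\ge c_3^2p^2/r$. This bounds the second factor in (2.1), and (2.6) bounds the first. □
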